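# Group Distributionally Robust Optimization with a Nearly Optimal Number of Sampling Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group distributionally robust optimization (GDRO) seeks one model whose risk is small on each of $m$ distributions. For convex risks, L. Zhang et al. (2023) reach accuracy $\epsilon$ with $O((d+m\log m)/\epsilon^2)$ samples, where $d=D^2G^2$ is determined by the domain size $D$ and the gradient bound $G$. Their method chooses the source of each sample after seeing all earlier ones, so it needs as many rounds of data collection as samples. First, we obtain the same guarantee, under the same assumptions and with the same sample complexity up to an absolute constant, in $\widetilde O(\min\{m^{1/3},d^{1/3},1/\epsilon\})$ rounds. The best earlier bound we know of, proved for classification, is $\widetilde O(\min\{\sqrt m,1/\epsilon^2\})$. More generally, $r$ rounds suffice with $\widetilde O((d+m+dm/r^3)/\epsilon^2)$ samples. Next, we prove a lower bound showing that the term $dm/(r^3\epsilon^2)$ is necessary for $r\le 1/(64\epsilon)$. Hence our number of rounds is optimal up to logarithmic factors.

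## 1. Introduction

The usual goal of statistical learning is to minimize the risk $\mathrm E_{\mathbf z\sim\mathcal P}[\ell(\mathbf w;\mathbf z)]$ over models $\mathbf w\in\mathcal W$ for a single distribution $\mathcal P$. A stochastic approximation (SA) method processes the samples one by one, but all of them can be collected before training starts.

The situation changes when the model must serve several populations $\mathcal P_1,\dots,\mathcal P_m$. GDRO (Sagawa et al., 2020) asks for

$$\min_{\mathbf w\in\mathcal W}\Big\{\mathcal L_{\max}(\mathbf w)=\max_{i\in[m]}R_i(\mathbf w)\Big\},\qquad R_i(\mathbf w)=\mathrm E_{\mathbf z\sim\mathcal P_i}[\ell(\mathbf w;\mathbf z)].\tag{1}$$

With $\Delta_m$ denoting the probability simplex, this is the saddle-point problem

$$\min_{\mathbf w\in\mathcal W}\max_{\mathbf q\in\Delta_m}\Big\{\phi(\mathbf w,\mathbf q)=\sum_{i=1}^m q_iR_i(\mathbf w)\Big\}.\tag{2}$$

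The learner does not know in advance which distributions deserve the most data, so it gains by collecting data adaptively.

L. Zhang et al. (2023) give two SA methods for (2). Write $d=D^2G^2$, with $D$ and $G$ as in Section 3.1. For mixtures over a finite hypothesis class $\mathcal H$, for example, $d=\ln|\mathcal H|$. Their first method takes equally many samples from all distributions. It needs one round of data collection and $O((dm+m\log m)/\epsilon^2)$ samples. Their second method lowers the sample complexity to

$$O\big((d+m\log m)/\epsilon^2\big),\tag{3}$$

which is optimal up to the logarithm (Soma et al., 2022). However, it changes its sampling distribution after every sample. This is costly when each request means a new survey or labeling job.

We determine how much adaptivity is needed.

- **Few rounds at no cost in samples.** The bound (3) is attained, with high probability and with no additional logarithmic factor, in $O(m^{1/3}\log^{2/3}m)$ rounds for every $\epsilon$ and $d$. More precisely, $\widetilde O(\min\{m^{1/3},d^{1/3},1/\epsilon\})$ rounds suffice (Corollary 4).
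- **A tradeoff.** With $r$ rounds, $\widetilde O((d+m+dm/r^3)/\epsilon^2)$ samples suffice (Theorem 3 and Remark 1). This connects the two methods above.
- **A matching lower bound.** The term $dm/(r^3\epsilon^2)$ is necessary for $r\le1/(64\epsilon)$, however the algorithm processes its samples. Each of the three terms in our round bound is therefore needed (Theorem 5 and Corollary 6).

In our bounds, $\widetilde O$ hides powers of $\log m$. In cited bounds it may also hide logarithms of $d$ and $1/\epsilon$. Table 1 compares the results at constant confidence.

| Method | Setting | Samples $\times\,\epsilon^2$ | Rounds |
|---|---|---|---|
| L. Zhang et al. (2023), Alg. 1 | convex | $O(dm+m\log m)$ | $1$ |
| L. Zhang et al. (2023), Alg. 2 | convex | $O(d+m\log m)$ | $O((d+m\log m)/\epsilon^2)$ |
| Z. Zhang et al. (2024) | classification | $\widetilde O(d+m)$ | $\widetilde O(1/\epsilon^2)$ |
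| Haghtalab et al. (2025) | classification | $\widetilde O(d+m)$ | $\widetilde O(\sqrt m)$ |
| Corollary 4 | convex | $O(d+m\log m)$ | $\widetilde O(\min\{m^{1/3},d^{1/3},1/\epsilon\})$ |
| Corollary 6 (lower bound) | convex | $\widetilde O(d+m)$ | $\widetilde\Omega(\min\{m^{1/3},d^{1/3},1/\epsilon\})$ |

*Table 1: Samples and rounds. In the classification rows, $d$ is the VC dimension.*

## 2. Related Work

Stochastic mirror descent (SMD) for saddle-point problems is due to Nemirovski et al. (2009), and Sagawa et al. (2020) applied it to GDRO. Bounds of the form (3) were developed by Carmon and Hausler (2022), Haghtalab et al. (2022), Soma et al. (2022) and L. Zhang et al. (2023). Nguyen et al. (2024) reduce the dependence on $m$ under a sparsity condition on the risks. Bai et al. (2025) allow between $1$ and $m$ samples per iteration. The adaptive methods in this line revise the sampling distribution in every iteration, and they run for at least order $1/\epsilon^2$ iterations.

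For binary classification, problem (1) is known as multi-distribution learning. Its sample complexity was nearly determined by Z. Zhang et al. (2024) and Peng (2024). The work closest to ours is that of Haghtalab et al. (2025), who study the tradeoff between samples and rounds. In the agnostic case they obtain $\widetilde O(\sqrt m)$ rounds by requesting data only when the weights of Hedge (Freund and Schapire, 1997) outgrow the data in hand. They also prove polynomial lower bounds in an abstract optimization model that captures most known algorithms. Those bounds leave open whether other algorithms could manage with a subpolynomial number of rounds.

We use several existing ideas. Requesting data lazily follows Haghtalab et al. (2025). The passage from $m^{1/2}$ to $m^{1/3}$ is inspired by width reduction for maximum flow (Christiano et al., 2011). Anagnostides et al. (2022) used the nonnegativity of a sum of regrets to bound the movement of optimistic learning dynamics, and we use it to count changes of the sampling distribution. Our lower bound embeds a version of pointer chasing (see Nisan and Wigderson, 1993) into a learning problem.

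## 3. An SA Approach to GDRO with Few Rounds

### 3.1 Preliminaries

We keep the setting of L. Zhang et al. (2023). Let $\nu_w$ be a distance-generating function on $\mathcal W$ that is $1$-strongly convex for a norm $\|\cdot\|_w$. Its Bregman distance is $B_w$, and the dual norm is $\|\cdot\|_{w,*}$. Throughout, $m\ge2$ and $\epsilon,\delta\in(0,1)$.

**Assumption 1.** $\mathcal W$ is compact and convex, and $\max_{\mathcal W}\nu_w-\min_{\mathcal W}\nu_w\le D^2$.

**Assumption 2.** Each $R_i$ is convex.

**Assumption 3.** $\ell(\mathbf w;\mathbf z)\in[0,1]$ for all $\mathbf w$ and $\mathbf z$.

**Assumption 4.** $\|\nabla\ell(\mathbf w;\mathbf z)\|_{w,*}\le G$ for all $\mathbf w$ and $\mathbf z$.

As usual, $\mathrm E_{\mathbf z\sim\mathcal P_i}[\nabla\ell(\mathbf w;\mathbf z)]$ is a (sub)gradient of $R_i$ at $\mathbf w$. We measure a solution by its duality gap

$$\epsilon_\phi(\bar{\mathbf w},\bar{\mathbf q})=\max_{\mathbf q\in\Delta_m}\phi(\bar{\mathbf w},\mathbf q)-\min_{\mathbf w\in\mathcal W}\phi(\mathbf w,\bar{\mathbf q})\ \ge\ \mathcal L_{\max}(\bar{\mathbf w})-\min_{\mathcal W}\mathcal L_{\max}\ \ge\ 0.\tag{4}$$

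In one *round*, an algorithm chooses numbers $n_1,\dots,n_m$, using its earlier samples and its own randomness. It then receives $n_i$ independent samples from each $\mathcal P_i$. An *iteration* is one update of the solution, and many iterations may take place between two rounds.

### 3.2 Online Learning on Two Time Scales

We treat (2) as a repeated game in which the 1st player chooses $\mathbf w_t$ by SMD. The 2nd player chooses

$$\mathbf q_t=(1-\theta)\mathbf x_t+\theta\mathbf y_t,\tag{5}$$

where $\theta$ is small. The *slow* weights $\mathbf x_t$ follow Hedge with a small step size. Time is divided into phases, and a phase ends once a coordinate of $\mathbf x_t$ has doubled. The *fast* weights $\mathbf y_t$ follow Hedge with a larger step size and restart in every phase.

Three observations explain the design.

1. Within a phase, $\mathbf x_t$ is at most twice its initial value. One batch, requested at the start of the phase, therefore supplies its gradients.
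2. If a coordinate doubles, the fast weights outperform the slow ones during that phase, and the 2nd player's regret decreases. The two regrets have a nonnegative sum, so this can happen only $O((\log m)/\theta)$ times.
3. We cannot predict which distributions the fast weights will need. Because their mass is only $\theta$, they need only about $\theta^2d/\epsilon^2$ samples in total. Reserves of $d/(m\epsilon^2)$ samples per distribution then run out only about $\theta^2m$ times.

Balancing $(\log m)/\theta$ against $\theta^2m$ gives $m^{1/3}\log^{2/3}m$ rounds.

We now give the details. The input includes an integer $K$ with $4\ln^2m\le K\le4m$, which controls the number of rounds. Set

$$\gamma=\frac{\epsilon}{50},\qquad\Lambda=\ln\frac5\delta,\qquad\theta=\frac{\ln m}{K},\qquad\iota=\mathbb I[\theta>\gamma],$$

$$T=\left\lceil\frac1{\gamma^2}\left(m\ln\frac{5m}\delta+d\Lambda+\iota\,\frac{d\Lambda\,m\ln^2m}{K^3}\right)\right\rceil.\tag{6}$$

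If $\iota=1$, let $p=\Lambda(3+\theta^2d/\gamma^2)/T$ and $\alpha=\theta/p$. If $\iota=0$, let $p=\alpha=0$. Note that $\theta<1$ and $p\le1$. With $\sigma^2=18+4\alpha^2p$, the step sizes are

$$\eta_w=\frac{\sqrt2D}{G\sigma\sqrt T},\qquad\eta_x=\frac{\ln m}{\gamma T},\qquad\eta_y=\frac{\gamma}{\theta m}.\tag{7}$$

Let $\boldsymbol\mu$ be the value of $\mathbf x_t$ at the start of the current phase. Iteration $t$ uses up to three independent samples:

- $\mathbf z_t\sim\mathcal P_{i_t}$, where $i_t\sim\boldsymbol\mu$;
- $\mathbf z_t'\sim\mathcal P_{j_t}$, where $j_t$ is uniform on $[m]$;
- $\mathbf z_t''\sim\mathcal P_{k_t}$, where $k_t\sim\mathbf y_t$, only if a coin $b_t\sim\mathrm{Ber}(p)$ equals $1$.

From these we form

$$\mathbf g_t=(1-\theta)\frac{x_{t,i_t}}{\mu_{i_t}}\nabla\ell(\mathbf w_t;\mathbf z_t)+\alpha b_t\nabla\ell(\mathbf w_t;\mathbf z_t''),\qquad\tilde s_{t,i}=m\big(1-\ell(\mathbf w_t;\mathbf z_t')\big)\mathbb I[j_t=i],\tag{8}$$

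and update

$$\mathbf w_{t+1}=\operatorname*{argmin}_{\mathbf w\in\mathcal W}\big\{\eta_w\langle\mathbf g_t,\mathbf w\rangle+B_w(\mathbf w,\mathbf w_t)\big\},\tag{9}$$

$$x_{t+1,i}\propto x_{t,i}e^{-\eta_x\tilde s_{t,i}},\qquad y_{t+1,i}\propto y_{t,i}e^{-\eta_y\tilde s_{t,i}}.\tag{10}$$

Algorithm 1 specifies when the samples are requested.

---

**Algorithm 1: Two-Time-Scale Online Learning for GDRO**

1. Set $\mathbf w_1=\operatorname{argmin}_{\mathcal W}\nu_w$ and $\mathbf x_1=\mathbf 1/m$.
2. Together with the first batch below, request a *pool* of $T$ pairs $(j,\mathbf z)$ with $j$ uniform and $\mathbf z\sim\mathcal P_j$. Also request a *reserve* of $\lceil T/m\rceil$ samples from each distribution.
3. For $t=1,\dots,T$:
   - If a phase starts at $t$, set $\boldsymbol\mu=\mathbf x_t$ and reset $\mathbf y_t=\mathbf 1/m$. Discard the old batch. **Request** a *batch* of $\lceil T/K\rceil$ pairs $(i,\mathbf z)$ with $i\sim\boldsymbol\mu$ and $\mathbf z\sim\mathcal P_i$.
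   - Take the next pair $(i_t,\mathbf z_t)$ from the batch and the next pair $(j_t,\mathbf z_t')$ from the pool.
   - Draw $b_t$. If $b_t=1$, draw $k_t\sim\mathbf y_t$ and take $\mathbf z_t''$ from reserve $k_t$. If that reserve is empty, first **request** $\lceil T/m\rceil$ new samples for it.
   - Update by (8)–(10).
   - If $\max_ix_{t+1,i}/\mu_i>2$, end the phase and call it a *doubling phase*. Otherwise, end the phase if the batch is used up or $t=T$.
4. Return $\bar{\mathbf w}=\frac1T\sum_{t=1}^T\mathbf w_t$ and $\bar{\mathbf q}=\frac1T\sum_{t=1}^T\mathbf q_t$.

---

We first bound the regret of the 1st player.

**Theorem 1.** *Under Assumptions 1–4, with probability at least $1-2\delta/5$, we have $\sum_{t=1}^Tb_t\le2pT$ and*

$$\sum_{t=1}^T\phi(\mathbf w_t,\mathbf q_t)-\min_{\mathbf w\in\mathcal W}\sum_{t=1}^T\phi(\mathbf w,\mathbf q_t)\le38\gamma T.$$

For the 2nd player, every doubling phase contributes a negative term.

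**Theorem 2.** *Let $K_1$ be the number of doubling phases. Under Assumption 3, with probability at least $1-3\delta/5$,*

$$\max_{\mathbf q\in\Delta_m}\sum_{t=1}^T\phi(\mathbf w_t,\mathbf q)-\sum_{t=1}^T\phi(\mathbf w_t,\mathbf q_t)\le\left(7-\frac{2K_1}{5K}\right)\gamma T.$$

Adding the two bounds controls both the error and the number of rounds.

**Theorem 3.** *Under Assumptions 1–4, with probability at least $1-\delta$, Algorithm 1 returns a pair with $\epsilon_\phi(\bar{\mathbf w},\bar{\mathbf q})\le\epsilon$ and uses at most $120K$ rounds. On the same event, its number of samples is at most*

$$120T=O\left(\frac{d\ln(5/\delta)+m\ln(5m/\delta)}{\epsilon^2}+\frac{dm\ln^2m\,\ln(5/\delta)}{K^3\epsilon^2}\right).$$

*The last term is absent if $K\ge50(\ln m)/\epsilon$.*

**Corollary 4.** *Under Assumptions 1–4, with probability at least $1-\delta$, a pair with $\epsilon_\phi(\bar{\mathbf w},\bar{\mathbf q})\le\epsilon$ can be found using*

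$$O\left(\frac{d\ln(5/\delta)+m\ln(5m/\delta)}{\epsilon^2}\right)\ \text{samples}$$

*and*

$$O\left(\log^2m+\min\left\{\big(\min\{m,d\}\log^2m\big)^{1/3},\ \frac{\log m}{\epsilon}\right\}\right)\ \text{rounds}.$$

**Remark 1.** Stopping the algorithm before it exceeds either limit makes both resource bounds deterministic. Given a budget of $r\ge120\lceil4\ln^2m\rceil$ rounds, take $K=\min\{\lfloor r/120\rfloor,4m\}$. For smaller $r$, use the one-round method of L. Zhang et al. (2023). At constant confidence, this gives $\widetilde O((d+m+dm/r^3)/\epsilon^2)$ samples for every $r\ge1$. We have not optimized the constants.

**Comparisons with L. Zhang et al. (2023).** Their high-probability bound for the one-sample method reaches error $\epsilon$ after

$$O\left(\frac1{\epsilon^2}\Big(d\log\frac2\delta+m\log m+\frac{m}{\log m}\log^2\frac6\delta\Big)\right)$$

samples and equally many rounds. By the AM–GM inequality, the sample bound in Corollary 4 is no larger, up to an absolute constant. Our number of rounds is bounded independently of $\epsilon$, $\delta$, $D$ and $G$. Each iteration still costs one mirror step, a constant number of loss and gradient evaluations, and $O(m)$ arithmetic operations. The gain concerns $d\gg\log m$, since otherwise their one-round method already attains (3).

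**Comparisons with Haghtalab et al. (2025).** The two settings overlap on finite hypothesis classes with randomized predictors, where we take $d=\ln|\mathcal H|$. There, Corollary 4 lowers the number of rounds from $\widetilde O(\sqrt m)$ to $\widetilde O(m^{1/3})$. It also replaces the $\widetilde O(1/\epsilon^2)$ rounds of Z. Zhang et al. (2024) by $\widetilde O(1/\epsilon)$. Because we use each sample once, we need no uniform convergence and can handle general convex risks. Their results cover infinite VC classes, which we do not treat.

## 4. A Lower Bound for GDRO with Few Rounds

The next theorem needs only linear losses on a simplex. It concerns the excess maximum risk, so by (4) it also applies to the duality gap.

**Theorem 5.** *Let $r$ be a positive integer with*

$$r\le\min\left\{\frac m2,\ \frac1{64\epsilon},\ \frac d{8\ln(8m)}\right\}.$$

*There are a simplex $\mathcal W$ and a linear loss, satisfying Assumptions 1–4 with $D^2=d$ and $G=1$, for which the following holds. Suppose an algorithm always uses at most $r$ rounds and at most*

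$$N=2^{-21}\frac{dm}{r^3\epsilon^2}$$

*samples. Then, for some $\mathcal P_1,\dots,\mathcal P_m$, its output $\bar{\mathbf w}\in\mathcal W$ satisfies $\mathcal L_{\max}(\bar{\mathbf w})\le\min_{\mathcal W}\mathcal L_{\max}+\epsilon$ with probability less than $1/2$.*

**Remark 2.** At constant confidence, Theorem 5 matches the last term of Theorem 3 within a factor $O(\log^2m)$. The first and third conditions on $r$ lose little, because $dm/r^3=O(d+m\log m)$ when either fails. The other terms of Theorem 3 are necessary, up to $\log m$, even with unlimited rounds (Haghtalab et al., 2022; Soma et al., 2022). A condition such as $r\le1/(64\epsilon)$ is needed, since the last term disappears once $K\ge50(\ln m)/\epsilon$.

**Corollary 6.** *Let $d,\Gamma\ge1$. Suppose an $r$-round algorithm uses at most $\Gamma(d+m)/\epsilon^2$ samples. Suppose also that, on every problem with $D^2G^2\le d$, it finds an $\epsilon$-optimal solution of (1) with probability at least $1/2$. Then*

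$$r\ge\min\left\{\frac1{256}\left(\frac{\min\{m,d\}}\Gamma\right)^{1/3},\ \frac1{64\epsilon},\ \frac d{8\ln(8m)}\right\}.$$

**Remark 3.** Taking $\Gamma$ polylogarithmic in $m$ shows that Corollary 4 is optimal up to logarithmic factors. If $d\ge m\ln m$ and $\epsilon\le m^{-1/3}$, the number of rounds needed to attain (3) lies between $\Omega(m^{1/3})$ and $O(m^{1/3}\log^{2/3}m)$.

## 5. Analysis

This section proves the theorems. Two supporting lemmas are proved in Appendix A.

In Algorithm 1, no stored pair or sample influences an update before it is taken, and none is taken twice. The iterates therefore have the same joint law as if each sample were drawn when it is used. We write $\mathrm E_{t-1}$ for expectation conditional on everything used in iterations $1,\dots,t-1$. This history determines $\mathbf w_t$, $\mathbf x_t$, $\mathbf y_t$ and the current $\boldsymbol\mu$.

### 5.1 Proof of Theorem 1

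We use the following consequence of the inequality of Freedman (1975).

**Lemma 7.** *Let $V_1,\dots,V_T$ be martingale differences with $|V_t|\le c$ and $\sum_t\mathrm E_{t-1}[V_t^2]\le v$. With probability at least $1-e^{-\Lambda}$, we have $\sum_tV_t\le\sqrt{2v\Lambda}+\frac23c\Lambda$.*

Define the convex functions

$$f_t(\mathbf w)=(1-\theta)\phi(\mathbf w,\mathbf x_t)+\iota\theta\,\phi(\mathbf w,\mathbf y_t).$$

Since $\alpha p=\iota\theta$, the vector $\mathrm E_{t-1}[\mathbf g_t]$ is a subgradient of $f_t$ at $\mathbf w_t$, and its dual norm is at most $G$. Let $\boldsymbol\zeta_t=\mathrm E_{t-1}[\mathbf g_t]-\mathbf g_t$. The rule for ending a phase guarantees $x_{t,i}\le2\mu_i$ in every iteration. Hence

$$\max\{\|\mathbf g_t\|_{w,*},\|\boldsymbol\zeta_t\|_{w,*}\}\le A_t:=G(3+\alpha b_t),\qquad A_t^2\le G^2(18+2\alpha^2b_t).$$

We use the ghost iterates of Nemirovski et al. (2009). Let $\mathbf v_1=\mathbf w_1$, and generate $\mathbf v_t$ by (9) with $\boldsymbol\zeta_t$ in place of $\mathbf g_t$. Summing their Lemma 2.1 over $t$, and using $B_w(\mathbf w,\mathbf w_1)\le D^2$, gives for every $\mathbf w\in\mathcal W$

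$$\sum_t\langle\mathbf g_t,\mathbf w_t-\mathbf w\rangle\le\frac{D^2}{\eta_w}+\frac{\eta_w}2\sum_tA_t^2,\qquad\sum_t\langle\boldsymbol\zeta_t,\mathbf v_t-\mathbf w\rangle\le\frac{D^2}{\eta_w}+\frac{\eta_w}2\sum_tA_t^2.$$

With $V_t=\langle\boldsymbol\zeta_t,\mathbf w_t-\mathbf v_t\rangle$, convexity yields

$$\max_{\mathbf w\in\mathcal W}\sum_t\big[f_t(\mathbf w_t)-f_t(\mathbf w)\big]\le\frac{2D^2}{\eta_w}+\eta_w\sum_tA_t^2+\sum_tV_t.\tag{11}$$

If $\iota=1$, then $pT\ge3\Lambda$. The Chernoff bound then gives $\sum_tb_t\le2pT$ except with probability $e^{-pT/3}\le\delta/5$. If $\iota=0$, this inequality always holds. Whenever it holds, $\sum_tA_t^2\le G^2\sigma^2T$, so the first two terms on the right of (11) sum to at most $2\sqrt2DG\sigma\sqrt T$.

The $V_t$ are martingale differences. Strong convexity places all of $\mathcal W$ within distance $\sqrt2D$ of $\mathbf w_1$, so

$$|V_t|\le2\sqrt2DA_t\le2\sqrt2DG(3+\alpha),\qquad\mathrm E_{t-1}[V_t^2]\le8D^2G^2\sigma^2.$$

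Moreover, $3+\alpha\le\sigma\sqrt{T/(3\Lambda)}$. For $\iota=1$, this follows from $(3+\alpha)^2p\le\sigma^2$ and $pT\ge3\Lambda$. For $\iota=0$, it follows from $T\ge3\Lambda$. By Lemma 7, except with probability $\delta/5$,

$$\sum_tV_t\le\left(4+\frac{4\sqrt2}{3\sqrt3}\right)DG\sigma\sqrt{T\Lambda}.$$

As $\Lambda\ge1$, the right side of (11) is at most $8\sqrt{d\Lambda\sigma^2T}$.

If $\iota=1$, then $f_t=\phi(\cdot,\mathbf q_t)$, and

$$d\Lambda\sigma^2=18d\Lambda+4\theta^2d\Lambda/p\le22\gamma^2T.$$

The regret is thus at most $8\sqrt{22}\,\gamma T\le38\gamma T$.

If $\iota=0$, then $d\Lambda\sigma^2\le18\gamma^2T$ and $0\le\phi(\cdot,\mathbf q_t)-f_t\le\theta\le\gamma$. The regret is at most $(8\sqrt{18}+1)\gamma T\le38\gamma T$. ∎

### 5.2 Proof of Theorem 2

Let $s_{t,i}=1-R_i(\mathbf w_t)$. The regret in the theorem equals

$$\sum_t\langle\mathbf q_t,\mathbf s_t\rangle-\min_i\sum_ts_{t,i}.$$

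Introduce the mix losses of the two Hedge updates:

$$\lambda_t=-\frac1{\eta_x}\ln\sum_ix_{t,i}e^{-\eta_x\tilde s_{t,i}},\qquad\lambda_t'=-\frac1{\eta_y}\ln\sum_iy_{t,i}e^{-\eta_y\tilde s_{t,i}}.$$

*Deterministic bounds.* By (10), for any interval $I=\{t_1,\dots,t_2\}$ and any $i$,

$$\sum_{t\in I}(\lambda_t-\tilde s_{t,i})=\frac1{\eta_x}\ln\frac{x_{t_2+1,i}}{x_{t_1,i}}.\tag{12}$$

Since $\mathbf x_1$ is uniform, taking $I=[T]$ gives

$$\sum_t\lambda_t\le\min_i\sum_t\tilde s_{t,i}+\frac{\ln m}{\eta_x}=\min_i\sum_t\tilde s_{t,i}+\gamma T.\tag{13}$$

Now let $I$ be a phase. The fast weights are uniform at its start, so the same argument gives $\sum_{t\in I}(\lambda_t'-\tilde s_{t,i})\le(\ln m)/\eta_y$ for every $i$. Subtracting (12), we obtain

$$\theta\sum_{t\in I}(\lambda_t'-\lambda_t)\le\frac{\theta\ln m}{\eta_y}-\frac\theta{\eta_x}\ln\max_i\frac{x_{t_2+1,i}}{x_{t_1,i}}.$$

The maximum is at least $1$, because both vectors lie in $\Delta_m$. It exceeds $2$ in a doubling phase. By (6), (7) and $K\ge4\ln^2m$,

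$$\frac\theta{\eta_x}=\frac{\gamma T}K,\qquad\frac{\theta\ln m}{\eta_y}=\frac{\theta^2m\ln m}\gamma\le\theta^2\gamma T\le\frac{\gamma T}{4K}.$$

Every non-doubling phase, except possibly the final one, has length $\lceil T/K\rceil$. There are therefore at most $K$ non-doubling phases. Summing over all phases gives

$$\theta\sum_t(\lambda_t'-\lambda_t)\le\frac{\gamma T}K\left(\frac{K+K_1}4-K_1\ln2\right)\le\left(\frac14-\frac{2K_1}{5K}\right)\gamma T.\tag{14}$$

*Concentration.* The next lemma relates the estimated losses to the true ones. We apply it to the whole horizon, so restarts add no further deviation.

**Lemma 8.** *Fix $\rho>0$.*

*(a) Let $\mathbf u_t\in\Delta_m$ be determined by the history before iteration $t$. Let $\chi_t$ be adapted random variables with $e^{-\rho\chi_t}\le\sum_iu_{t,i}e^{-\rho\tilde s_{t,i}}$. With probability at least $1-\delta/5$,*

$$\sum_t\langle\mathbf u_t,\mathbf s_t\rangle\le\sum_t\chi_t+\frac{\rho mT}2+\frac\Lambda\rho.$$

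*(b) If $\rho\le1/m$, then with probability at least $1-\delta/5$, for all $i$,*

$$\sum_t\tilde s_{t,i}\le\sum_ts_{t,i}+\rho mT+\frac{\ln(5m/\delta)}\rho.$$

First take $\rho=\gamma/m$. By (6), $\eta_x\le\rho$, so Jensen's inequality gives

$$e^{-\rho\lambda_t}=\Big(\sum_ix_{t,i}e^{-\eta_x\tilde s_{t,i}}\Big)^{\rho/\eta_x}\le\sum_ix_{t,i}e^{-\rho\tilde s_{t,i}}.$$

With this $\rho$, apply part (a) to $(\mathbf x_t,\lambda_t)$, and apply part (b). Then apply part (a) to $(\mathbf y_t,\lambda_t')$ with $\rho=\eta_y$. Since $m\ln(5m/\delta)\le\gamma^2T$, with probability at least $1-3\delta/5$ we have

$$\sum_t\langle\mathbf x_t,\mathbf s_t\rangle\le\sum_t\lambda_t+\tfrac32\gamma T,\qquad\theta\sum_t\langle\mathbf y_t,\mathbf s_t\rangle\le\theta\sum_t\lambda_t'+\tfrac32\gamma T,$$

and $\sum_t\tilde s_{t,i}\le\sum_ts_{t,i}+2\gamma T$ for all $i$. Combining these with (5), (13) and (14),

$$\begin{aligned}\sum_t\langle\mathbf q_t,\mathbf s_t\rangle&\le\sum_t\lambda_t+\theta\sum_t(\lambda_t'-\lambda_t)+3\gamma T\\&\le\min_i\sum_ts_{t,i}+\left(\frac{25}4-\frac{2K_1}{5K}\right)\gamma T.\end{aligned}$$

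This proves the theorem. ∎

### 5.3 Proof of Theorem 3 and Corollary 4

Work on the intersection of the events in Theorems 1 and 2, which has probability at least $1-\delta$. By Jensen's inequality, $T\epsilon_\phi(\bar{\mathbf w},\bar{\mathbf q})$ is at most the sum of the two regrets. With (4), this gives

$$0\le\epsilon_\phi(\bar{\mathbf w},\bar{\mathbf q})\le\left(45-\frac{2K_1}{5K}\right)\gamma.$$

Thus $\epsilon_\phi(\bar{\mathbf w},\bar{\mathbf q})\le\epsilon$ and $K_1\le113K$. There are at most $114K$ phases.

A reserve is refilled only after $\lceil T/m\rceil$ of its samples have been used. If $\iota=0$, there are no refills. If $\iota=1$, their number is at most

$$\frac mT\sum_tb_t\le2pm=\frac{6m\Lambda}T+\frac{2m\Lambda\theta^2d}{\gamma^2T}\le1+2K,$$

where we used $\gamma^2T\ge d\Lambda m\theta^2/K$ from (6). Each round either starts a phase or refills a reserve, so there are at most $117K$ rounds.

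The pool contains $T$ samples. The initial reserves contain at most $T+m\le2T$. The refills contain at most $\sum_tb_t\le T$. The batches contain at most $114(T+K)\le115T$, because $K\le4m$ and $T\ge2500m$. The total is less than $120T$. Finally, $K\ge50(\ln m)/\epsilon$ means $\iota=0$. This proves Theorem 3.

For Corollary 4, choose

$$K=\left\lceil\max\left\{4\ln^2m,\ \min\left\{\big(\min\{m,d\}\ln^2m\big)^{1/3},\ \frac{50\ln m}\epsilon\right\}\right\}\right\rceil\le4m.$$

Then either $\iota=0$, or $dm\ln^2m/K^3\le\max\{m,d\}$. In both cases, the third term in (6) is at most the sum of the first two. ∎

### 5.4 Proof of Theorem 5

We construct a random problem and show that the algorithm's average success probability is below $1/2$. The distributions form many parallel chains, of which only one matters. To find the next member of that chain, the learner must either sample the current member heavily or make a lucky guess.

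*Step 1: The construction.* Let

$$J=2r,\qquad n=\lfloor m/J\rfloor,\qquad M=\lfloor e^{d/J}\rfloor,\qquad\kappa=8J\epsilon.$$

The conditions on $r$ imply

$$m/2\le nJ\le m,\qquad M\ge(8m)^4,\qquad\ln M\ge\frac d{2J},\qquad\kappa\le\frac14.\tag{15}$$

Let $\mathcal H=[M]^J$, and let $\mathcal W$ be the simplex over $\mathcal H$, with the negative entropy and the $\ell_1$-norm. Set $\ell(\mathbf w;\mathbf z)=\langle\mathbf w,\mathbf z\rangle$ for $\mathbf z\in[0,1]^{\mathcal H}$. Since $\ln|\mathcal H|\le d$, Assumptions 1–4 hold with $D^2=d$ and $G=1$. Write $w^{(j)}(a)$ for the mass that $\mathbf w$ puts on $\{h:h_j=a\}$.

Take $J+1$ layers of $n$ vertices each. For $j\in[J]$, join layers $j$ and $j+1$ by an independent uniform perfect matching $\mathcal M_j$. Give every edge $e$ an independent uniform *label* $a_e\in[M]$. A fixed vertex of layer $1$ is the *root*. The edges of the path starting there are $e_1,\dots,e_J$.

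Let $\mathcal Q_a$ be the law on $\{0,1\}^M$ with independent coordinates, where coordinate $a$ has mean $1/2+\kappa$ and the others have mean $1/2$.

Each vertex $v$ in a layer $j\le J$ represents one distribution. Let $e$ be its incoming edge and $e'$ its outgoing edge. To sample from $v$, draw independent vectors $\xi^{\rm in}\sim\mathcal Q_{a_e}$ and $\xi^{\rm out}\sim\mathcal Q_{a_{e'}}$, and put

$$z_h=\tfrac12\big(\xi^{\rm in}_{h_{j-1}}+1-\xi^{\rm out}_{h_j}\big).$$

In layer $1$, replace $\xi^{\rm in}_{h_0}$ by the constant $\frac12+\kappa\,\mathbb I[v\text{ is the root}]$. The remaining $m-nJ$ distributions always return the vector with all entries $1/2$. We let the algorithm observe $\xi^{\rm in}$ and $\xi^{\rm out}$, which can only help it. The risk of $v$ is

$$R_v(\mathbf w)=\frac12+\frac\kappa2\big(w^{(j-1)}(a_e)-w^{(j)}(a_{e'})\big),\tag{16}$$

where for $j=1$ the first term in parentheses is $\mathbb I[v\text{ is the root}]$.

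*Step 2: A solution identifies the labels on the root path.* Except with probability $m/M$, no $e_j$ shares its label with another edge of $\mathcal M_j$. In that case, the point mass at $(a_{e_1},\dots,a_{e_J})$ has risk $1/2$ on every distribution. An $\epsilon$-optimal $\bar{\mathbf w}$ then has all risks at most $1/2+\epsilon$. Summing (16) over the first $j$ vertices of the root path gives

$$\bar w^{(j)}(a_{e_j})\ge1-\frac{2j\epsilon}\kappa\ge\frac34.$$

Hence the guess $\hat a_j=\operatorname{argmax}_a\bar w^{(j)}(a)$ equals $a_{e_j}$ for every $j$.

*Step 3: Light sampling does not identify a label.* Let $\tau=\lfloor\ln M/(16\kappa^2)\rfloor$. A vertex is *opened* in the round in which its total number of requested samples first exceeds $\tau$. An edge is *revealed* once one of its endpoints is opened. By (15), the number of opened vertices is always at most

$$\frac N{\tau+1}\le\frac{16\kappa^2N}{\ln M}\le\frac m{128}\le\frac{nJ}{64}.\tag{17}$$

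Let $Z$ consist of the first $\tau$ outgoing vectors of each vertex in layers $1,\dots,J$, and the first $\tau$ incoming vectors of each vertex in layers $2,\dots,J+1$. The vectors of layer $J+1$ are generated only for the analysis. For an edge $e$, let $Z_e$ be the $2\tau$ vectors in $Z$ that are generated from its label. Given the matchings, the pairs $(a_e,Z_e)$ are independent across edges.

**Lemma 9.** *Let $a$ be uniform on $[M]$, and let $Y$ consist of $2\tau$ independent draws from $\mathcal Q_a$. The law of $Y$ is within total variation distance $\frac12M^{-1/4}$ of the uniform law. Moreover, $\mathrm E\big[\max_{a'}\Pr[a=a'\mid Y]\big]\le M^{-1/4}$.*

The experiment can be generated in the following order:

1. Draw the matchings.
2. Draw $Z$ given the matchings.
3. Draw the labels independently, each $a_e$ from its posterior given $Z_e$.
4. Draw all later samples given the labels.

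At any time, define the *view* to consist of the algorithm's randomness, $Z$, the revealed edges with their labels, and all samples received. The view determines the algorithm's next action.

Samples outside $Z$ come only from opened vertices, or from the constant distributions. Their law depends only on labels of revealed edges. Thus, given the matchings and the final view, the label of an unrevealed edge $e$ still follows its posterior given $Z_e$. Lemma 9 and a union bound give

$$\Pr\big[\exists j:\ e_j\text{ is never revealed and }\hat a_j=a_{e_j}\big]\le JM^{-1/4}\le mM^{-1/4}.$$

Let $\mathcal E$ be the event that all of $e_1,\dots,e_J$ are eventually revealed. With Step 2, we obtain

$$\Pr[\text{success}]\le\frac mM+mM^{-1/4}+\Pr[\mathcal E].\tag{18}$$

*Step 4: Light sampling does not identify the matchings.* Define a second experiment, with probability $\Pr_0$ and expectation $\mathrm E_0$, by changing only item 2 above. Now $Z$ consists of fair bits, independent of the matchings. There are $nJ\le m$ edges, so Lemma 9 implies

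$$\Pr[\mathcal E]\le\Pr\nolimits_0[\mathcal E]+\tfrac12mM^{-1/4}.\tag{19}$$

Under $\Pr_0$, the likelihood of a view is the same for all matchings that contain its revealed edges, and is zero for all others. Indeed, $Z$ is independent of the matchings, and the law of a revealed label depends only on the data at the two endpoints of its edge. Therefore, **given the view, the $\mathcal M_j$ are independent, and each is uniform among the perfect matchings that contain its revealed edges.**

*Step 5: Following the root path takes many rounds.* We work under $\Pr_0$. Call $j\in[J]$ *crowded* if more than $n/2$ edges of $\mathcal M_j$ are revealed. Each opened vertex reveals at most two edges. By (17), at most $J/16$ indices ever become crowded.

At the start of a round, let the *front* $f$ be the smallest $j$ that is not crowded and for which $e_j$ is unrevealed. A vertex opened in this round is a *hit* if it lies on the root path in a layer greater than $f$. If there is no front, the round has no hits.

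We claim that, given the view at the start of a round, each vertex $v$ opened in that round is a hit with probability at most $2/n$. Fix an index $j$ smaller than the layer of $v$, and condition also on all matchings except $\mathcal M_j$. This determines:

- the vertex $u$ of the root path in layer $j$;
- whether $f=j$;
- the vertex $v'$ of layer $j+1$ on the path through $v$.

The vertex $v$ lies on the root path exactly when $\mathcal M_j$ joins $u$ to $v'$. If $f=j$, Step 4 shows that the partner of $u$ is uniform over at least $n/2$ vertices. Hence

$$\Pr\nolimits_0[f=j\text{ and }v\text{ is a hit}\mid\text{view}]\le\frac2n\Pr\nolimits_0[f=j\mid\text{view}].$$

Summing over $j$ proves the claim. By (17), the total number $H$ of hits satisfies $\mathrm E_0[H]\le J/32$.

Suppose $\mathcal E$ occurs. Take an index $j$ that never becomes crowded, and consider the round in which $e_j$ is revealed. At the start of this round, the front exists and $f\le j$. An endpoint of $e_j$ is opened in the round, so either that endpoint is a hit or $j=f$. The second case accounts for at most one index per round. Each hit accounts for at most two indices. Therefore

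$$J\le\frac J{16}+r+2H.$$

Since $r=J/2$, this forces $H\ge7J/32$. Markov's inequality gives $\Pr_0[\mathcal E]\le1/7$.

Finally, (15), (18) and (19) yield

$$\Pr[\text{success}]\le\frac52mM^{-1/4}+\frac17\le\frac5{16}+\frac17<\frac12.$$

Some fixed choice of matchings and labels therefore has success probability below $1/2$. ∎

### 5.5 Proof of Corollary 6

Suppose $r$ is smaller than all three quantities in the statement. Then $r\le m/2$, so Theorem 5 applies. Moreover,

$$2^{-21}\frac{dm}{r^3}>8\Gamma\max\{m,d\}\ge\Gamma(d+m).$$

The algorithm thus uses at most $N$ samples, and Theorem 5 contradicts its success probability. ∎

## 6. Conclusion

The sample complexity $O((D^2G^2+m\log m)/\epsilon^2)$ for convex GDRO can be attained in $\widetilde O(\min\{m^{1/3},(DG)^{2/3},1/\epsilon\})$ rounds of data collection. Under Assumptions 1–4, this number is optimal up to logarithmic factors. With fewer rounds, the additional sample cost scales as the inverse cube of their number.

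Two questions remain open. Our upper and lower bounds differ by powers of $\log m$. In addition, the lower bound uses the entropy geometry of the simplex, so it does not exclude fewer rounds for Euclidean problems.

## Appendix A. Supporting Lemmas

### A.1 Proof of Lemma 8

By (8), we have $0\le\tilde s_{t,i}\le m$, $\mathrm E_{t-1}[\tilde s_{t,i}]=s_{t,i}$ and $\mathrm E_{t-1}[\tilde s_{t,i}^2]\le m$.

(a) Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\mathrm E_{t-1}[e^{-\rho\chi_t}]\le1-\rho\langle\mathbf u_t,\mathbf s_t\rangle+\frac{\rho^2m}2\le\exp\Big(-\rho\langle\mathbf u_t,\mathbf s_t\rangle+\frac{\rho^2m}2\Big).$$

By iterated conditioning, $\exp\big(\rho\sum_t(\langle\mathbf u_t,\mathbf s_t\rangle-\chi_t)-\rho^2mT/2\big)$ has expectation at most $1$. Markov's inequality at level $e^\Lambda=5/\delta$ gives the claim.

(b) We have $\rho\tilde s_{t,i}\le1$, and $e^x\le1+x+x^2$ for $x\le1$. Hence

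$$\mathrm E_{t-1}[e^{\rho\tilde s_{t,i}}]\le\exp(\rho s_{t,i}+\rho^2m).$$

Apply Markov's inequality in the same way at level $5m/\delta$, and take a union bound over $i$. ∎

### A.2 Proof of Lemma 9

This is a standard second-moment calculation. Let $\mathrm E_U$ denote expectation under the uniform law, and let $L_a$ be the likelihood ratio of $\mathcal Q_a^{\otimes2\tau}$ with respect to it. Each $L_a$ depends only on coordinate $a$ of the vectors. Under the uniform law, $L_1,\dots,L_M$ are therefore independent, with mean $1$ and

$$\mathrm E_U[L_a^2]=(1+4\kappa^2)^{2\tau}\le e^{8\kappa^2\tau}\le\sqrt M.$$

The likelihood ratio of $Y$ is $\bar L=\frac1M\sum_aL_a$. The total variation distance equals

$$\tfrac12\mathrm E_U|\bar L-1|\le\tfrac12\sqrt{\mathrm{Var}_U(\bar L)}\le\tfrac12M^{-1/4}.$$

The posterior probability of the label $a$ is $L_a/(M\bar L)$. The expectation of its maximum is

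$$\frac1M\mathrm E_U\big[\max_aL_a\big]\le\frac1M\Big(\sum_a\mathrm E_U[L_a^2]\Big)^{1/2}\le M^{-1/4}.$$

This proves both claims. ∎

## References

I. Anagnostides, I. Panageas, G. Farina, and T. Sandholm. On last-iterate convergence beyond zero-sum games. *ICML*, 2022.

H. Bai, D. Yu, S. Li, H. Luo, and L. Zhang. Group distributionally robust optimization with flexible sample queries. arXiv:2505.15212, 2025.

Y. Carmon and D. Hausler. Distributionally robust optimization via ball oracle acceleration. *NeurIPS*, 2022.

P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118, 1975.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

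N. Haghtalab, M. I. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*, 2022.

N. Haghtalab, O. Montasser, and M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.

Q. Nguyen, N. A. Mehta, and C. Guzmán. Beyond minimax rates in group distributionally robust optimization via a novel notion of sparsity. arXiv:2410.00690, 2024.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1):211–219, 1993.

B. Peng. The sample complexity of multi-distribution learning. *COLT*, 2024.

S. Sagawa, P. W. Koh, T. B. Hashimoto, and P. Liang. Distributionally robust neural networks for group shifts: On the importance of regularization for worst-case generalization. *ICLR*, 2020.

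T. Soma, K. Gatmiry, S. Gupta, and S. Jegelka. Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669, 2022.

L. Zhang, H. Bai, P. Zhao, T. Yang, and Z.-H. Zhou. Stochastic approximation approaches to group distributionally robust optimization and beyond. arXiv:2302.09267, 2023.

Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee. Optimal multi-distribution learning. *COLT*, 2024.
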